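# Only Means Are Free: Minimax Rates for Projection to Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimator can be made fair by projecting it onto a class defined through the group-wise laws of its predictions. We determine how many labels this takes, for all closed convex constraints on these laws that accept demographic parity. Over a large enough Hölder ball, only two minimax rates occur for the excess risk. The rate is the usual $n^{-2\beta/(2\beta+d)}$ if the constraint involves only the group means, and its square root in every other case. Projection attains both. We also find the sharp dependence of the rate on an upper bound for the densities of the Bayes predictions.

## 1. Introduction

Decisions delegated to learning algorithms are increasingly required to treat protected groups alike. This requirement has two prices. Some accuracy is lost even with unlimited data, and more data may be needed to approach the best fair rule. This paper is about the second price.

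Consider predicting $Y\in\mathbb R$ from features $X$ and a sensitive variable $S$, with risk $\mathcal R(g)=\mathbb E|Y-g(X,S)|^2$. Le Gouic, Loubes and Rigollet [LLR20] computed the first price for every *profile complete* (PC) class, that is, every class specified by the conditional laws of $g(X,S)$ given $S$. It is a squared Wasserstein distance. For demographic parity (DP), where these laws must coincide, they showed that a post-processing of the Bayes regressor, its *projection to fairness*, is the optimal fair regressor $g_\star$. This was found independently in [CDH+20]. The paper [LLR20] ends by asking about post-processing for other PC classes and about rates of convergence.

The known nonparametric rates treat one notion of fairness at a time, under regularity assumptions. For DP, Chzhen et al. [CDH+20] estimate $g_\star$ at the unconstrained rate when the Bayes predictions have densities bounded above and below. Fukuchi [Fuk25] obtains the unconstrained rate, plus a term for learning the transport maps, when these maps are bi-Lipschitz and a Poincaré inequality holds. In both works the lower bound is that of unconstrained regression. Sharp rates are known in Gaussian linear models [CS22, FS23]. Relaxations of DP have been studied separately, for instance in [ADW19, LDH26, WZW26]. One may therefore hope that fairness needs no additional labels, or at least that a well chosen relaxation needs none.

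**Our contributions.** Let $\varepsilon_n=n^{-\beta/(2\beta+d)}$, so that unconstrained regression of smoothness $\beta$ in dimension $d$ has excess risk of order $\varepsilon_n^2$. We consider all closed PC classes that contain the DP regressors.

1. For a convex constraint, the minimax excess risk is of order $\varepsilon_n^2$ if only group means are constrained, and of order $\varepsilon_n$ otherwise. Thus any convex constraint that sees more than the means, however loose, squares the worst-case sample size.
2. Without convexity, a rate faster than $n^{-1/2}$ is possible only if the class is a convex constraint on the means.
3. If $d\ge2$ and the Bayes predictions have densities at most $M$, the lower bound in the slow case becomes $\min(\varepsilon_n,M\varepsilon_n^2)$. The lower bound for estimating $g_\star$ in $L^1$ is $\min(1,M\varepsilon_n)$. Both are attained for DP and its usual relaxations.

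It is classical that a target with two nearest points in a class forces the rate $n^{-1/2}$ [LBW98, Men17]. Our main step is to show that convex PC constraints have a much stronger singularity. Unless only means are constrained, some smooth regression function has a projection that gives different predictions to tied individuals. The cost of fairness then has a kink in infinitely many directions.

Section 2 sets up the problem. Section 3 states the lower bounds and Section 4 the matching upper bounds. Section 5 treats bounded densities. All proofs are in Appendix A.

## 2. Fair regressors

Fix $k\ge2$, $d\ge1$ and $\beta>0$. Let $S\in[k]$ have probabilities $\pi_s>0$, and let $X$ be uniform on $[0,1]^d$ and independent of $S$. We observe $n$ independent copies of $(X,S,Y)$, where
$$Y=\eta(X,S)+\xi$$
and $\xi\sim\mathcal N(0,1)$ is independent of $(X,S)$. The law of $(X,S)$ is known. This amounts to unlimited unlabeled data and can only strengthen a lower bound.

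We assume that $\eta$ belongs to $\mathcal H(L)=\{\eta:\max_s\|\eta(\cdot,s)\|_{C^\beta}\le L\}$. The Hölder norm includes the supremum norm.

Regressors are square integrable and, as in [LLR20], may use exogenous randomness. We identify $g$ with the law of $(X,S,g)$, and reserve $L^2$ for deterministic functions of $(X,S)$. Write
$$\langle f,g\rangle=\mathbb E[fg],\qquad \|g\|^2=\mathbb Eg^2,\qquad\|g\|_1=\mathbb E|g|,\qquad m(g)=\mathbb E[g\mid S].$$
We also view $m(g)$ as a vector of $\mathbb R^k$. These quantities are computed with the sample held fixed, and $\mathbf E$ denotes expectation over the sample. The *fairness profile* of $g$ is $\mathsf P(g)=(\mathcal L(g\mid S=s))_{s\in[k]}$. It lies in $\mathcal P_2^k$, where $\mathcal P_2$ is the set of laws on $\mathbb R$ with finite second moment.

**Definition 1 (Fairness class).** A *fairness class* is a set $\mathcal G=\{g:\mathsf P(g)\in\mathcal C\}$, where $\mathcal C$ contains every constant profile $(\nu,\dots,\nu)$ and is closed in $\mathcal P_2^k$ under coordinatewise $W_1$ convergence.

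These are the PC classes that accept all DP regressors, with a closedness condition that makes projections exist.

**Definition 2 (Convexity and mean classes).** A fairness class is *mixture-convex* if $\mathcal C$ is convex, so that choosing between two fair regressors by a coin toss is fair. It is *displacement-convex* if the tuples of quantile functions of the profiles in $\mathcal C$ form a convex set. It is *profile-convex* if either property holds. It is a *mean class* if $\mathcal G=\{g:m(g)\in K\}$ for some $K\subset\mathbb R^k$.

A mean class is profile-convex exactly when $K$ is convex. The following conditions on a profile $(\nu_s)$ all define mixture-convex fairness classes.

- **Bounded conditional variance** [LLR20]: $\operatorname{Var}(\mathbb E[g\mid S])\le\gamma$.
- **Demographic parity:** $\nu_1=\dots=\nu_k$.
- **Approximate parity:** all pairwise distances are at most $\gamma$, in Kolmogorov or total variation distance with $\gamma<1$ (compare [ADW19]), or in $W_p$ [WZW26].
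- **Disparate impact at all thresholds:** $\nu_s((y,\infty))\ge\gamma\,\nu_{s'}((y,\infty))$ for all $y,s,s'$, where $0<\gamma\le1$.
- **Parity on a tail:** the $\nu_s$ agree on $(y_0,\infty)$ (compare [LDH26]).

Only the first is a mean class. Each of the others rejects $(\delta_0,\rho,\dots,\rho)$ for a suitable centered law $\rho$. Those others are also *stable under clipping*: truncating a fair regressor to $[-L,L]$ keeps it fair.

A *projection* of $f\in L^2$ is a minimizer of $\|g-f\|$ over $\mathcal G$. Set
$$\Phi(f)=\sup_{g\in\mathcal G}\big\{2\langle f,g\rangle-\|g\|^2\big\}.$$
This is the convex function used by Asplund [Asp69] to study nearest points. The cost of fairness is $\|\eta\|^2-\Phi(\eta)$, and the excess risk of $g$ over the best fair regressor is
$$\Delta_\eta(g)=\mathcal R(g)-\inf_{\mathcal G}\mathcal R=\Phi(\eta)-2\langle\eta,g\rangle+\|g\|^2. \tag{1}$$
We study
$$r_n(\mathcal G,L)=\inf_{\hat g}\ \sup_{\eta\in\mathcal H(L)}\mathbf E\,\Delta_\eta(\hat g),$$
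where the infimum is over estimators with values in $\mathcal G$. The relations $\lesssim,\gtrsim,\asymp$ hold for large $n$, with constants that depend only on $\mathcal G,\pi,\beta,d,L$.

## 3. A lower bound on the cost of learning fairly

Say that a projection $g$ of $f$ *breaks a tie* if $g$ is not almost surely constant on some event $\{S=s,\ f=c\}$ of positive probability. Under DP this happens when $f$ is constant in one group and spread out in another. The first theorem rests on the fact that it happens for every profile-convex class other than a mean class.

**Theorem 3.** *Let $\mathcal G$ be a profile-convex fairness class that is not a mean class. There exist a $C^\infty$ function $\eta^0$ of $(x_1,s)$, a nondegenerate interval $I$, a group $s_0$ and $\kappa>0$ such that $\eta^0$ is constant on $B=\{x_1\in I,\ s=s_0\}$ and*
$$\Phi(\eta^0+u)\ge\Phi(\eta^0)+2\kappa\|u\|_1 \tag{2}$$
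*for every $u\in L^2$ that vanishes outside $B$ and has a symmetric law.*

Equivalently, adding the signal $u$ lowers the cost of fairness by at least $2\kappa\|u\|_1-\|u\|^2$. An unconstrained learner who misses $u$ loses only $\|u\|^2$, whereas a fair learner loses an amount linear in $u$. The special role of means recalls the "collapse to the mean" of law-invariant convex functionals [BKMS21]. Here, however, $\mathcal G$ need not be convex as a set of functions, and the DP class is not.

**Theorem 4.** *For every fairness class $\mathcal G$ there is $L_0<\infty$ such that the following hold for all $L>L_0$.*

*(a) $r_n(\mathcal G,L)\gtrsim\varepsilon_n^2$.*

*(b) Unless $\mathcal G$ is a mean class with $K$ convex, $r_n(\mathcal G,L)\gtrsim n^{-1/2}$.*

*(c) If $\mathcal G$ is profile-convex and is not a mean class, $r_n(\mathcal G,L)\gtrsim\varepsilon_n$.*

*If $\mathcal G$ is invariant under multiplication by positive constants, one can take $L_0=0$.*

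**Remark 5.** Thus $L_0=0$ for DP, for disparate impact, and for the Kolmogorov and total variation relaxations. In general a threshold is needed, because a $W_p$ tolerance $\gamma\ge2L$ does not constrain regressors with values in $[-L,L]$.

**Remark 6.** Small violations of the constraint do not help. Let $\hat g$ be any estimator, and let $\varrho$ be the distance from its profile to $\mathcal C$ in the metric $(\sum_s\pi_sW_2^2)^{1/2}$. Transporting its predictions gives $\tilde g\in\mathcal G$ with $\|\tilde g-\hat g\|=\varrho$. Since $\|\hat g-\eta\|\le L+\Delta_\eta(\hat g)_+^{1/2}$,
$$\Delta_\eta(\tilde g)\le2\Delta_\eta(\hat g)_++2L\varrho+2\varrho^2.$$
The lower bounds therefore apply to $\mathbf E[\Delta_\eta(\hat g)_++\varrho+\varrho^2]$.

## 4. Optimality of projection to fairness

Partition $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2\beta+d)}\rceil$. Let $\Gamma$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $\beta$, and set
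$$\hat\eta(x,s)=\frac1{n\pi_s}\sum_{i=1}^nY_i\,\mathbf 1\{S_i=s\}\,\Gamma(x,X_i). \tag{3}$$

**Theorem 7.** *For every fairness class, a projection of $\hat\eta$ has expected excess risk $\lesssim\varepsilon_n$, uniformly over $\mathcal H(L)$. For $L>L_0$ it attains the minimax rate in each of the following cases:*
$$r_n(\mathcal G,L)\asymp\begin{cases}\varepsilon_n^2&\text{if $\mathcal G$ is a mean class with $K$ convex,}\\ \varepsilon_n^2+n^{-1/2}&\text{if $\mathcal G$ is a mean class with $K$ not convex,}\\ \varepsilon_n&\text{if $\mathcal G$ is profile-convex and is not a mean class.}\end{cases}$$

The first and third lines cover all profile-convex classes. For none of them can pre-processing or constrained training improve on the rate of post-processing. The second line shows that Theorem 4(b) is sharp, and that a third rate appears without convexity when $\beta>d/2$.

## 5. Estimation of the optimal fair regressor

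The formula for $g_\star$ in [LLR20] assumes that the laws $\mu_s=\mathcal L(\eta\mid S=s)$ have densities, which excludes exact ties. We now show that near-ties are just as harmful. Let $\mathcal H(L,M)$ be the set of $\eta\in\mathcal H(L)$ for which every $\mu_s$ has a density bounded by $M$. For a profile-convex class, such an $\eta$ has a unique projection $g_\star$ (Lemma 9).

**Theorem 8.** *Let $d\ge2$, let $\mathcal G$ be a profile-convex fairness class that is not a mean class, and let $L>L_0$. There are $c,M_0,n_0>0$ such that, for all $n\ge n_0$ and $M\ge M_0$,*
$$\inf_{\hat g\in\mathcal G}\ \sup_{\eta\in\mathcal H(L,M)}\mathbf E\,\Delta_\eta(\hat g)\ge c\min(\varepsilon_n,M\varepsilon_n^2),$$
$$\inf_{\hat g}\ \sup_{\eta\in\mathcal H(L,M)}\mathbf E\|\hat g-g_\star\|_1\ge c\min(1,M\varepsilon_n).$$
*The second infimum is over all estimators, fair or not.*

*If $\mathcal G$ is mixture-convex and stable under clipping, then clipping $\hat\eta$ to $[-L,L]$ and projecting it attains both bounds, up to a constant independent of $n$ and $M$.*

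In particular, the mere existence of densities does not allow uniformly consistent estimation of $g_\star$. For DP, the authors of [CDH+20] expected that their lower bound on the densities could be dropped and that their upper bound was necessary. Theorem 8 confirms both in the present model, and shows that the dependence on the upper bound is linear.

The rates $\varepsilon_n$ and $M\varepsilon_n^2$ correspond to classification without and with a margin condition. Our upper bound adapts the argument of Audibert and Tsybakov [AT07], which [CDH+20] also use.

## 6. Conclusion

Among convex notions of fairness that depend only on the fairness profile, constraints on means are the only ones that can be learned at the regression rate. All others share one slower rate, which projection to fairness attains.

Three questions remain. Which rates between $\varepsilon_n^2+n^{-1/2}$ and $\varepsilon_n$ occur for classes that are neither profile-convex nor mean classes? What replaces Theorem 8 when $d=1$? How many unlabeled points are needed to keep these rates when the law of $(X,S)$ is unknown?

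## Appendix A. Proofs

### A.1. Projections

**Lemma 9.** *Let $\mathcal G$ be a fairness class and let $f,f'\in L^2$.*

*(a) $f$ has a projection. Every projection $g$ satisfies $\|g\|\le2\|f\|$, and given $S$ the pair $(f,g)$ is the monotone coupling of its marginals.*

*(b) If $g,g'$ are projections of $f,f'$, then*
$$\Phi(f')\ge\Phi(f)+2\langle f'-f,g\rangle, \tag{4}$$
$$\Delta_f(g')\le2\langle f'-f,g'-g\rangle. \tag{5}$$
*In particular, $\Phi$ is $4L$-Lipschitz on $\{\|f\|\le L\}$.*

*(c) Let $f,u$ be continuous, and suppose that $f$ has a unique projection $g$. If $g^t$ is a projection of $f+tu$, then $\langle u,g^t\rangle\to\langle u,g\rangle$ as $t\to0$.*

*(d) A projection that breaks no tie is a function of $(f,S)$. If $\mathcal G$ is profile-convex and no projection of $f$ breaks a tie, the projection is unique.*

*Proof.* (a) As in [LLR20, Theorem 3], if $f$ and $g$ have profiles $\mu$ and $\nu$, then
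$$\|g-f\|^2\ge\sum_s\pi_sW_2^2(\mu_s,\nu_s).$$
Equality holds exactly for the monotone coupling, which can always be realized by randomizing on atoms. A minimizing sequence in $\mathcal C$ has bounded second moments, so it has a $W_1$-convergent subsequence with limit in $\mathcal C$. The limit is a minimizer by lower semicontinuity of $W_2$. Since $0\in\mathcal G$, every projection satisfies $\|g-f\|\le\|f\|$.

The same compactness shows that the set of optimal profiles is compact and depends upper semicontinuously on $f$. Projections can therefore be selected measurably.

(b) Use $g$ in the supremum defining $\Phi(f')$ to get (4). By (1), the right side of (5) equals $\Delta_f(g')+\Delta_{f'}(g)$, and both terms are nonnegative.

(c) The norms $\|g^t\|$ are bounded. Every sequence $t\to0$ thus has a subsequence along which $(X,S,g^t)$ converges in law to some $(X,S,g')$. By uniform integrability, the profiles converge in $W_1$ and inner products with continuous functions converge. Also $\|g'\|\le\liminf\|g^t\|$. Hence $g'\in\mathcal G$ and
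$$2\langle f,g'\rangle-\|g'\|^2\ge\lim\Phi(f+tu)=\Phi(f),$$
so $g'=g$.

(d) In a monotone coupling, the second variable is a function of the first outside the atoms of the first. This proves the first claim.

In the mixture-convex case, a coin toss between two distinct deterministic projections would give a projection that is not a function of $(f,S)$. In the displacement-convex case, $\sum_s\pi_sW_2^2(\mu_s,\nu_s)$ is strictly convex in the quantile functions of $\nu$. The optimal profile is then unique, and it determines the joint law of $(S,f,g)$, hence the function. ∎

### A.2. Proof of Theorem 3

Cut $[0,1]$ into $N$ equal intervals. A *cell* is a set on which $s$ is fixed and $x_1$ ranges over one of these intervals. Let $V_N$ be the space of functions that are constant on cells, and let $\Pi_N$ be conditional expectation given the cell. In particular $\Pi_1g=m(g)$.

For $0<\delta<1$, choose a smooth $1/N$-periodic function $\chi_\delta(x_1)$ with values in $[0,1]$. We require that it vanish to infinite order at the ends of each interval, equal $1$ on the middle fraction $1-\delta$ (the *plateau*), and be strictly monotone on the two remaining pieces. For $z\in V_N$, the function $\chi_\delta z$ is smooth. Within each group, every level set of $\chi_\delta z$ of positive probability contains a plateau.

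**Lemma 10.** *Let $\mathcal G$ be any fairness class. Suppose that for all $N$, $\delta$ and $z\in V_N$, the function $\chi_\delta z$ has a unique projection and that this projection breaks no tie. Then $\mathcal G$ is a mean class with $K$ convex.*

*Proof. Step 1: the convex hull of $\Pi_N\mathcal G$ is contained in $\mathcal G$.* This step is a version, for smooth targets, of the classical fact that a finite-dimensional set with unique nearest points is convex (see [Asp69]).

Let $w=\sum_jp_j\Pi_Ng_j$ be a finite convex combination with $g_j\in\mathcal G$. Put
$$D=\sum_jp_j\|g_j\|^2,\qquad w_\delta=\sum_jp_j\Pi_N(\chi_\delta g_j).$$
Then $w_\delta\to w$ as $\delta\to0$. By the definition of $\Phi$, we have $\Phi(\chi_\delta z)\ge2\langle z,w_\delta\rangle-D$ for $z\in V_N$. The continuous function
$$H(z)=\Phi(\chi_\delta z)-2\langle z,w_\delta\rangle+\sqrt\delta\,\|z\|^2$$
therefore has a minimizer $z_\delta$ on $V_N$. Since $H(0)=0$,
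$$\|z_\delta\|\le\sqrt D\,\delta^{-1/4}.$$

Let $g_\delta$ be the projection of $\chi_\delta z_\delta$. For $v\in V_N$ and $t>0$, let $g^t$ be the projection of $\chi_\delta(z_\delta+tv)$. By (4),
$$0\le H(z_\delta+tv)-H(z_\delta)\le2t\,\langle v,\ \chi_\delta g^t-w_\delta+\sqrt\delta\,z_\delta\rangle+O(t^2).$$
Divide by $t$, let $t\to0$ using Lemma 9(c), and apply the result to $\pm v$. This gives
$$\Pi_N(\chi_\delta g_\delta)=w_\delta-\sqrt\delta\,z_\delta\longrightarrow w\qquad(\delta\to0).$$

Since $g_\delta$ breaks no tie, it agrees on the plateaus with some $q_\delta\in V_N$. Off the plateaus, the Cauchy–Schwarz inequality gives
$$\|g_\delta\mathbf 1\{\chi_\delta<1\}\|_1\le\sqrt\delta\,\|g_\delta\|\le2\sqrt D\,\delta^{1/4}\to0.$$
Thus $(1-\delta)q_\delta\to w$, and so $\|g_\delta-w\|_1\to0$. Closedness of $\mathcal C$ gives $w\in\mathcal G$.

*Step 2: step functions.* By Step 1, the closed set $A_N=\mathcal G\cap V_N$ is convex and equals $\Pi_N\mathcal G$.

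Choose one cell in each group. Every real multiple of the indicator of their union satisfies DP, so it lies in $A_N$. These indicators span the subspace $E_N\subset V_N$ of functions with equal group means, because their differences span the functions with zero group means.

A convex set that contains a family of lines through $0$ contains their span. A closed convex set that contains a subspace is invariant under translation by it. Since $z-m(z)\in E_N$, we conclude that $z\in A_N$ if and only if $m(z)\in K:=A_1$.

*Step 3: all regressors.* If $g\in\mathcal G$, then $m(g)\in\Pi_1\mathcal G=K$. Conversely, suppose that $m(g)\in K$. Let $q(x,s)$ be the quantile of order $x_1$ of $\mathcal L(g\mid S=s)$. Then $\Pi_Nq\in A_N$ by Step 2, and $\Pi_Nq\to q$ in $L^2$. Hence $\mathsf P(g)=\mathsf P(q)\in\mathcal C$. ∎

**Lemma 11.** *For any fairness class, if a projection of $\eta^0=\chi_\delta z$ breaks a tie, then (2) holds for some plateau $B$ and some $\kappa>0$.*

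*Proof.* Let the projection $g$ have a nondegenerate conditional law $\rho$ on $A=\{S=s_0,\eta^0=c_0\}$. Take a plateau $B\subset A$, and let $u$ be as in Theorem 3.

Define $g_u$ to equal $g$ outside $A$ and an independent draw from $\rho$ on $A\setminus B$. On $B$, let it have law $\rho$ and be coupled monotonically with $u$. The triples $(S,\eta^0,g_u)$ and $(S,\eta^0,g)$ have the same law, so $g_u$ is also a projection of $\eta^0$.

Let $Q_\rho$ and $Q_u$ be the quantile functions of $\rho$ and of $\mathcal L(u\mid B)$, and set
$$\kappa=\int_{1/2}^1\big(Q_\rho(v)-Q_\rho(1-v)\big)\,dv>0.$$
By symmetry of the law of $u$,
$$\langle u,g_u\rangle=\mathbb P(B)\int_{1/2}^1Q_u(v)\big(Q_\rho(v)-Q_\rho(1-v)\big)\,dv.$$
Both factors are nondecreasing, so Chebyshev's integral inequality bounds this below by $2\kappa\,\mathbb P(B)\int_{1/2}^1Q_u=\kappa\|u\|_1$. Now apply (4). ∎

Under the assumptions of Theorem 3, Lemmas 9(d) and 10 show that some $\chi_\delta z$ has a projection that breaks a tie. Lemma 11 concludes the proof. ∎

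### A.3. Proof of Theorem 4

In (b) and (c), $L_0$ is the Hölder norm of the function $\eta^0$ used in the proof. If $\mathcal G$ is invariant under positive scalings, so are projections and the breaking of ties. We may then scale $\eta^0$ to have arbitrarily small norm.

**Part (a).** If $\eta$ does not depend on $s$, it satisfies DP. Then
$$\Delta_\eta(\hat g)=\|\hat g-\eta\|^2\ge\|\mathbb E[\hat g\mid X]-\eta\|^2.$$
The minimax squared $L^2$ risk over a Hölder ball, with uniform design and Gaussian noise, is of order $\varepsilon_n^2$ [Sto82].

**A hypercube prior.** The following setting serves for part (c) and for Theorem 8. Take $h\le n^{-1/(2\beta+d)}$ of that same order, a small constant $a>0$, and $\alpha=ah^\beta$. Let $\phi\in C_c^\infty((0,1)^d)$ satisfy $|\phi|\le1$. Let the $\phi_j$ be copies of $\phi$ rescaled to disjoint cubes of side $h$ in group $s_0$, and zero in the other groups. Given a base function $f$, put
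$$\eta_w=f+\alpha\sum_jw_j\phi_j,\qquad w_j\in[-1,1].$$
The perturbation has Hölder norm $O(a)$.

Draw independent uniform signs $\omega_j$ and let $\eta=\eta_\omega$. The expectation $\mathbf E$ now includes this prior. The posterior mean of $\omega_j$ is $\bar\omega_j=\tanh\Lambda_j$, where
$$\Lambda_j=\alpha\sum_i\phi_j(X_i,S_i)\big(Y_i-f(X_i,S_i)\big).$$
Given the design and $\omega$, the $\Lambda_j$ are independent with laws $\mathcal N(\omega_jv_j,v_j)$. If $n_j$ counts the $X_i$ in cube $j$, then
$$v_j\le\alpha^2n_j,\qquad\alpha^2nh^d\le a^2. \tag{6}$$
By (1), $\Delta_\eta(g)-\Phi(\eta)$ is affine in $\eta$. Conditioning on the sample shows that every estimator with values in $\mathcal G$, even one that uses extra randomness, satisfies
$$\mathbf E\,\Delta_{\eta_\omega}(\hat g)\ge\mathbf E\big[\Phi(\eta_\omega)-\Phi(\eta_{\bar\omega})\big]. \tag{7}$$

**Part (c).** Take $f=\eta^0$ from Theorem 3 and place $\asymp h^{-d}$ cubes in $B$. Choose $\phi\ne0$ odd under $x_1\mapsto1-x_1$. For small $a$, all $\eta_w$ lie in $\mathcal H(L)$. Each $\eta_\omega-\eta^0$ has a symmetric law, so (2) gives
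$$\Phi(\eta_\omega)\ge\Phi(\eta^0)+c\alpha,$$
with $c>0$ independent of $a$.

By (6), $\mathbf E\bar\omega_j^2\le\mathbf E\min(1,v_j+v_j^2)\le2\,\mathbf Ev_j\le2a^2$. Hence $\mathbf E\|\eta_{\bar\omega}-\eta^0\|\le\sqrt2\,a\alpha$, and by the Lipschitz property,
$$\mathbf E\,\Phi(\eta_{\bar\omega})\le\Phi(\eta^0)+4\sqrt2\,La\alpha.$$
For small $a$, the right side of (7) is at least $c\alpha/2\asymp\varepsilon_n$.

**Part (b).** If some $\chi_\delta z$ has a projection that breaks a tie, Lemma 11 applies. The proof of (c), which uses only (2), then gives $r_n\gtrsim\varepsilon_n\ge n^{-1/2}$.

Otherwise, by Lemmas 10 and 9(d), some $\eta^0=\chi_\delta z$ has two distinct deterministic projections $g^\pm$. Choose a smooth $u$ with $\|u\|\le1$ and $\gamma=\langle u,g^+-g^-\rangle>0$. Let $\eta^\pm=\eta^0\pm tu$ with $t=1/(2\sqrt n)$. For every $g\in\mathcal G$, (1) and (4) give
$$\Delta_{\eta^+}(g)+\Delta_{\eta^-}(g)\ge\Phi(\eta^+)+\Phi(\eta^-)-2\Phi(\eta^0)\ge2t\gamma.$$
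The two sample laws have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. The two expected excess risks therefore sum to at least $t\gamma$. ∎

### A.4. Proof of Theorem 7

Let $e=\hat\eta-\eta$, and let $h$ be the side of the cubes in (3). The kernel $\Gamma$ is $O(h^{-d})$, vanishes unless its arguments share a cube, and reproduces polynomials of degree less than $\beta$. So $\hat\eta(x,s)$ has bias $O(h^\beta)$ and fourth central moment $O((nh^d)^{-2}+(nh^d)^{-3})$. Since $\int\Gamma(x,x')\,dx=1$, the vector $m(\hat\eta)$ is an unbiased sample average. Thus
$$\sup_{x,s}\mathbf E\,e(x,s)^4\lesssim\varepsilon_n^4,\qquad\mathbf E\|m(e)\|^2\lesssim1/n. \tag{8}$$

For any fairness class, (5) and Lemma 9(a) give $\Delta_\eta(\hat g)\le4\|e\|(2L+\|e\|)$. This proves the bound $\varepsilon_n$.

For a mean class, the projections of $f$ are the functions $f-m(f)+P_Km(f)$, where $P_K$ denotes a nearest point in $K$ for the norm $\|\cdot\|$. Then (5) gives
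$$\Delta_\eta(\hat g)\le2\|e-m(e)\|^2+2\big\langle m(e),\,P_Km(\hat\eta)-P_Km(\eta)\big\rangle.$$
The inner product is at most $\|m(e)\|^2$ if $K$ is convex, and at most $\|m(e)\|(4L+2\|m(e)\|)$ in general. Apply (8). The matching lower bounds are those of Theorem 4. ∎

### A.5. Proof of Theorem 8: upper bounds

Let $e$ now be the error of the clipped estimator. It still satisfies the first bound in (8). By stability under clipping, its projection $\hat g$ and the projection $g_\star$ both take values in $[-L,L]$. The bounds $\mathbf E\Delta_\eta(\hat g)\lesssim\varepsilon_n$ and $\|\hat g-g_\star\|_1\le2L$ follow as before, so it remains to prove the bounds involving $M$.

Let $F_s$ be the distribution function of $\mu_s$. For $y\in[-L,L]$, define
$$H_s(y)=\{\tau\in[-L,L]:F_s(\tau)=\mathbb P(g_\star\le y\mid S=s)\},\qquad\ell_y=\operatorname{dist}\big(\eta(X,S),H_S(y)\big).$$
Each $H_s(y)$ is a nonempty compact interval of $\mu_s$-measure zero, so $\mathbb P(\ell_y\le r)\le2Mr$. Fix the sample, and let $D_y$ be the event that exactly one of $\hat g$ and $g_\star$ exceeds $y$. We claim that
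$$\Delta_\eta(\hat g)\ge2\int_{-L}^L\mathbb E[\ell_y\mathbf 1_{D_y}]\,dy. \tag{9}$$

For $0<\lambda\le1/2$, let $g_\lambda$ equal $\hat g$ with probability $\lambda$ and $g_\star$ otherwise, using an independent coin. Let $\tilde g_\lambda$ have the same profile and be nondecreasing in $\eta$ within each group. By mixture convexity $\tilde g_\lambda\in\mathcal G$, so
$$\lambda\Delta_\eta(\hat g)=\Delta_\eta(g_\lambda)\ge\mathcal R(g_\lambda)-\mathcal R(\tilde g_\lambda)=2\langle\eta,\tilde g_\lambda-g_\lambda\rangle.$$
Choose $\tau_s=\tau_s^\lambda(y)\in[-L,L]$ with $F_s(\tau_s)=\mathbb P(g_\lambda\le y\mid S=s)$. Almost surely $\{\tilde g_\lambda>y\}=\{\eta>\tau_S\}$, and given $S$ this event has the same probability as $\{g_\lambda>y\}$. Therefore
$$\langle\eta,\tilde g_\lambda-g_\lambda\rangle=\int_{-L}^L\mathbb E\Big[|\eta-\tau_S|\,\big|\mathbf 1\{\eta>\tau_S\}-\mathbf 1\{g_\lambda>y\}\big|\Big]dy\ge\lambda\int_{-L}^L\mathbb E\big[|\eta-\tau_S|\mathbf 1_{D_y}\big]dy.$$
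The last step holds because, on $D_y$, the coin gives each value to $\mathbf 1\{g_\lambda>y\}$ with probability at least $\lambda$. As $\lambda\to0$, every limit point of $\tau_s^\lambda(y)$ lies in $H_s(y)$. Fatou's lemma gives (9).

We have $|\hat g-g_\star|=\int\mathbf 1_{D_y}\,dy$, so (5) gives $\Delta_\eta(\hat g)\le2\int\mathbb E[|e|\mathbf 1_{D_y}]\,dy$. Subtracting (9) from twice this inequality yields
$$\Delta_\eta(\hat g)+\varepsilon_n\|\hat g-g_\star\|_1\le\int_{-L}^L\mathbb E\big(4|e|+\varepsilon_n-2\ell_y\big)_+\,dy.$$
The function $\ell_y$ does not depend on the sample. By (8) and Markov's inequality, at each point $(x,s)$,
$$\mathbf E\big(4|e|+\varepsilon_n-2\ell_y\big)_+\lesssim\min(\varepsilon_n,\varepsilon_n^4\ell_y^{-3}).$$
The right side is nonincreasing in $\ell_y$, so its mean over $(X,S)$ is at most
$$2M\int_0^\infty\min(\varepsilon_n,\varepsilon_n^4r^{-3})\,dr=3M\varepsilon_n^2.$$
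Both upper bounds follow. ∎

### A.6. Proof of Theorem 8: lower bounds

We tilt the plateau of Theorem 3 by a slope $t$. The projection must still rise by a constant across it. At every level, a fraction of order $\varepsilon_n/t$ of the individuals then cannot be ranked relative to that level.

**Construction.** Let $c_0$ be the value of $\eta^0$ on $B$. Fix $\theta>0$ such that
$$\theta<\min(1/6,|I|/2),\qquad L\big(4\theta+\sqrt{7\theta}\big)\le\kappa\,\mathbb P(B)/16. \tag{10}$$
Take a smooth function $b(x_1)\in[0,1]$, supported in $I$ and equal to $1$ on an interval $I'$ with $|I\setminus I'|\le\theta$. Cut $I'$ into $4J$ *strips* of width $h$, numbered from $0$, where $J$ is the least integer for which $h\le n^{-1/(2\beta+d)}$.

For each integer $r$ with $[rh/2,rh/2+h]\subset[0,1]$, define *row $r$* as the family of cubes for which:

- $x_2$ ranges over $[rh/2,rh/2+h]$;
- $x_1$ ranges over a strip whose number is congruent to $2r$ modulo $4$;
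- every other coordinate ranges over an interval $[ih,(i+1)h]\subset[0,1]$, with $i$ an integer.

These cubes have disjoint interiors and lie in even strips. There are at most $2/h$ rows, each with $R=J\lfloor1/h\rfloor^{d-2}\asymp h^{1-d}$ cubes. Every $x_2\in[h,1-h]$ lies in the middle half of the $x_2$-range of some row.

Choose $0\le\phi\le1$ supported in $[1/8,7/8]^d$ and equal to $1$ on $[1/4,3/4]^d$. The corresponding central part of each cube is its *core*. Choose $\zeta\in C_c^\infty((0,1))$ with $\zeta'\ge1+\|\partial_1\phi\|_\infty$ on $[1/8,7/8]$. Let $Z(x_1)$ be the sum of the copies of $\zeta$ rescaled to all $4J$ strips. Put
$$C_1=1+\|\zeta\|_\infty,\qquad C_2=\theta^{-1}+2C_1,\qquad t=\max(C_2/M,\varepsilon_n).$$
We use the hypercube prior with base function
$$f=\eta^0+u+\theta t\,(x_2-\tfrac12)+\alpha Z(x_1)\mathbf 1\{s=s_0\},\qquad u=t\,b(x_1)(x_2-\tfrac12)\mathbf 1\{s=s_0\}.$$
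Take $a\le\min(1/24,\theta/(2C_1))$ small, and then $M_0$ and $n_0$ large. We may then assume that $h\le\theta$ and that $\eta^0+u$ and all $\eta_w$ lie in $\mathcal H(L)$. Since $\alpha\le at$,
$$C_1\alpha\le\theta t/2,\qquad\|\eta_w-\eta^0-u\|_\infty\le\theta t. \tag{11}$$

**Step 1: every $\eta_w$ lies in $\mathcal H(L,M)$.** Suppose that $s\neq s_0$, or that $x_1$ is outside the middle three quarters of every strip. Then $\eta_w$ is affine in $x_2$ with slope at least $\theta t$. These points contribute at most $1/(\theta t)$ to the density of $\mu_s$.

On the middle three quarters of a strip in group $s_0$, we have $\partial_1\eta_w\ge\alpha/h$. With the other coordinates fixed, the image of $dx_1$ thus has density at most $h/\alpha$. It is supported within $C_1\alpha$ of $c_0+t'(x_2-\frac12)$, where $t'=(1+\theta)t$. A given value is therefore reached only from a set of $x_2$ of length at most $2C_1\alpha/t$. So each of the at most $1/h$ strips contributes at most $2C_1h/t$. The total density is at most $C_2/t\le M$.

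**Step 2: the transport map rises by at least $\kappa$.** Let $g$ be the projection of any $\eta_w$. By Lemma 9(a), in group $s_0$ we have $g=T(\eta_w)$ with $T$ nondecreasing. By (11), the values of $\eta_w$ in this group extend on both sides of any $y$ with $|y-c_0|<t(\frac12-\theta)$, so $T$ is finite at such $y$. Put $y_\pm=c_0\pm t(\frac12-2\theta)$. We show that
$$T(y_+)-T(y_-)\ge\kappa. \tag{12}$$

By (2), (11) and Lemma 9(a,b),
$$\Phi(\eta^0)+2\kappa\|u\|_1-4L\theta t\le\Phi(\eta_w)\le\Phi(\eta^0)+2\langle u,g\rangle+4L\theta t.$$
Hence $\langle u,g\rangle\ge\kappa\|u\|_1-4L\theta t$.

Let $B'=\{x_1\in I',\ |x_2-\frac12|\le\frac12-3\theta,\ s=s_0\}$. Since $\mathbb P(B\setminus B')\le7\theta$, the set $B\setminus B'$ contributes at most $tL\sqrt{7\theta}$ to $\langle u,g\rangle$. On $B'$, the function $u$ has mean zero and $\eta_w\in[y_-,y_+]$. Therefore
$$\tfrac12\|u\|_1\big(T(y_+)-T(y_-)\big)\ge\langle u\mathbf 1_{B'},g\rangle\ge\kappa\|u\|_1-tL\big(4\theta+\sqrt{7\theta}\big).$$
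Since $\|u\|_1\ge t\,\mathbb P(B)/8$, (10) gives (12).

**Step 3: every row has many uncertain signs.** Call cube $j$ *uncertain* if $|\bar\omega_j|\le1/4$. Let $\Omega$ be the event that every row contains at least $R/4$ uncertain cubes.

By the Chernoff bound, a given row contains more than $2nRh^d$ design points with probability at most $e^{-nRh^d/3}$. Otherwise at least half of its cubes have $n_j\le4nh^d$, and so $v_j\le4a^2$ by (6). Given the design and $\omega$, these cubes are uncertain independently, each with probability at least $1-16(v_j+v_j^2)\ge3/4$. Hoeffding's inequality and a union bound give
$$\mathbf P(\Omega^c)\le\frac2h\big(e^{-nRh^d/3}+e^{-R/16}\big).$$
Since $d\ge2$, both $R$ and $nRh^d\asymp nh$ grow polynomially in $n$. So $\mathbf P(\Omega)\ge1/2$ for large $n$.

**Step 4: exchanging predictions.** Fix a sample in $\Omega$. Let $g$ be the projection of $\eta_{\bar\omega}$, with map $T$ as in Step 2. We work in group $s_0$, where on the strips
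$$f(x)=c_0+t'(x_2-\tfrac12)+\alpha Z(x_1).$$
Let $\mathcal I=[y_--\alpha,y_+]$. By (11), for fixed $x_1$ the preimage of $\mathcal I$ under this affine function of $x_2\in\mathbb R$ lies in $[\theta,1-\theta]$.

Let $A$ be the set of points in cores of uncertain cubes with $f(x)\in\mathcal I$. Let $A_\omega\subset A$ be the part in cubes with $\omega_j=1$. With $\mathbf e_1,\mathbf e_2$ the first two coordinate vectors, the translation
$$\sigma x=x+h\,\mathbf e_1+\frac\alpha{2t'}\,\mathbf e_2$$
maps $A$ into the odd strips, which carry no bumps. Thus $\eta_w(\sigma x)=f(x)+\alpha/2$ for all $w$ and all $x\in A$. On $A$ we have $\eta_{\bar\omega}\le f+\alpha/4$, and on $A_\omega$ we have $\eta_\omega=f+\alpha$.

Exchange the values of $g$ between $A_\omega$ and $\sigma A_\omega$. The profile is unchanged, so the result is in $\mathcal G$. Comparing risks under $\eta_\omega$,
$$\Delta_{\eta_\omega}(g)\ge2\pi_{s_0}\int_{A_\omega}\big(\eta_\omega(x)-\eta_\omega(\sigma x)\big)\big(g(\sigma x)-g(x)\big)\,dx\ge\pi_{s_0}\alpha\int_{A_\omega}G(f(x))\,dx,$$
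where $G(y)=T(y+\alpha/2)-T(y+\alpha/4)\ge0$. An uncertain sign equals $1$ with posterior probability at least $3/8$. Averaging over the posterior gives
$$\mathbf E[\Phi(\eta_\omega)\mid\text{sample}]-\Phi(\eta_{\bar\omega})\ge\tfrac38\pi_{s_0}\alpha\int_AG(f(x))\,dx. \tag{13}$$

Let $p\in[1/4,3/4]$ be the relative position of $x_1$ in its strip. On $\Omega$, the image of Lebesgue measure on the uncertain cores under $x\mapsto(p,x_2)$ has density at least
$$(R/4)\,h\,(h/2)^{d-2}\gtrsim1$$
on $[1/4,3/4]\times[\theta,1-\theta]$. For fixed $p$, the function $f$ is affine in $x_2$ with slope $t'\le2t$. Consequently, by monotonicity of $T$ and (12),
$$\int_AG(f(x))\,dx\gtrsim\frac1t\int_{\mathcal I}G(y)\,dy\ge\frac\alpha{4t}\big(T(y_+)-T(y_-)\big)\ge\frac{\kappa\alpha}{4t}.$$
Outside $\Omega$, the left side of (13) is nonnegative by convexity of $\Phi$. By (7), every estimator with values in $\mathcal G$ therefore satisfies
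$$\mathbf E\,\Delta_{\eta_\omega}(\hat g)\gtrsim\alpha^2/t\asymp\min(\varepsilon_n,M\varepsilon_n^2). \tag{14}$$

**Step 5: estimation of $g_\star$.** Let $g_\omega$ be the projection of $\eta_\omega$. Draw $\omega'$ from the posterior, independently of $\omega$ given the sample. Then (14) applies to the estimator $g_{\omega'}$, while (5) gives
$$\Delta_{\eta_\omega}(g_{\omega'})\le4\alpha\|g_\omega-g_{\omega'}\|_1.$$
For any estimator $\hat g$, the pairs $(\hat g,\omega)$ and $(\hat g,\omega')$ have the same law. By the triangle inequality,
$$2\,\mathbf E\|\hat g-g_\omega\|_1\ge\mathbf E\|g_\omega-g_{\omega'}\|_1\gtrsim\alpha/t\asymp\min(1,M\varepsilon_n).\qquad∎$$
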